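# HOW OFTEN IS A LOCAL LINEAR VOLATILITY ESTIMATE NEGATIVE?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Positive estimators of a conditional variance, such as the tilted estimator of Phillips and Xu (2007), are motivated by the possibility that the local linear estimator is negative. This paper evaluates the probability of that event for independent data and a class of uniformly ergodic autoregressions. At an interior point, with a compactly supported kernel and errors that are not sub-Gaussian, the log probability is asymptotic to $-I_Knhf(x)$, where $h$ is the bandwidth and $f$ the design density. The constant $I_K$ depends only on the kernel, and its supremum is about $0.324$. With the Gaussian kernel, power-tailed errors and $h$ proportional to $n^{-1/5}$, the order of the exponent drops from $n^{4/5}$ to $n^{2/5}$. If $f'(x)\ne0$ and the design support is wide enough, there is then an explicit safest bandwidth, itself of order $n^{-1/5}$. For independent data on a bounded interval, a compactly supported kernel and regularly varying errors, we obtain an exact asymptotic equivalent for the probability that the fitted curve is negative somewhere. In these results the mean may be known, or fitted by local linear regression with a compactly supported kernel and a proportional bandwidth.

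*Keywords:* Bandwidth; Conditional variance function; Heavy tails; Large deviations; Local linear estimator; Tilting.

*JEL Classification:* C14, C22

## 1 Introduction

A variance estimate must be positive before it can be used to standardize a residual or to measure risk. Consider the heteroskedastic regression

$$Y_i=m(X_i)+\sigma(X_i)\varepsilon_i,\qquad i=1,\dots,n,\tag{1}$$

which includes nonlinear autoregression when $X_i=Y_{i-1}$. The standard estimator of $\sigma^2(x)$ is a local linear fit to squared residuals (Ruppert, Wand, Holst and Hössjer, 1997, Fan and Yao, 1998), and it can be negative. To prevent this, Ziegelmann (2002) and Yu and Jones (2004) work on a logarithmic scale. Phillips and Xu (2007) and Xu and Phillips (2011) instead tilt the Nadaraya-Watson weights, following Hall and Presnell (1999).

How likely is the event that these methods guard against? Phillips and Xu (2007) remark that it is associated with large bandwidths, although a larger bandwidth also means less sampling noise. The usual limit theory cannot weigh these effects, because the probability tends to zero.

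We know of no earlier evaluation of this probability. Seifert and Gasser (1996) and Hall and Marron (1997) study the effect of unlucky designs on the mean squared error of local linear smoothers. Negative weights at the boundary are well known (Fan and Gijbels, 1996, Das and Politis, 2017). The closest large deviation results, by Louani (1999) and Mokkadem, Pelletier and Thiam (2008), concern Nadaraya-Watson estimators and responses with exponential moments. Here the sign of the weights is the issue, and squared errors have no exponential moment under Student or even Laplace innovations.

This paper finds three regimes under the Assumption of Section 2.2. With a compactly supported kernel, a negative estimate at an interior point requires a lopsided design within the window. Unless the errors are sub-Gaussian, the design alone determines the exponent, and widening the window makes negativity rarer. With the Gaussian kernel and power-tailed errors, a slight imbalance and one distant outlier suffice. Where the design density has nonzero slope and the support is wide enough, the remark of Phillips and Xu holds, on the logarithmic scale, exactly beyond an explicit bandwidth of order $n^{-1/5}$. Finally, for independent data on a bounded interval with a compactly supported kernel and regularly varying errors, the endpoints dominate and the probability decays only polynomially.

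The proofs adapt two classical ideas: exponential change of measure (Dembo and Zeitouni, 1998) and the single large summand principle (Nagaev, 1979). Section 2 states the main results. Section 3 optimizes the kernel and makes the comparison with tilting. Section 4 evaluates some constants, Section 5 concludes, and the appendix contains the proofs.

## 2 Main Results

### 2.1 The estimator

Let $\widehat r_i=Y_i-\widehat m(X_i)$ and $u_i=(X_i-x)/h$. For a kernel $K$ put

$$S_j=\sum_iK(u_i)u_i^j,\qquad R_j=\sum_iK(u_i)u_i^j\widehat r_i^{\,2}.$$

The local linear variance estimator is

$$\widetilde\sigma^2(x)=\frac{S_2R_0-S_1R_1}{S_0S_2-S_1^2}=\frac{\sum_iK(u_i)(S_2-u_iS_1)\widehat r_i^{\,2}}{S_0S_2-S_1^2}.\tag{2}$$

The denominator is nonnegative, and when it vanishes so does the numerator. The probability that the estimate is defined and negative is therefore

$$p_n(x)=P(S_2R_0<S_1R_1).$$

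We call $K$ a *compact kernel* if it is a symmetric density that vanishes outside $[-1,1]$, is continuous on $[-1,1]$ and is positive on $(-1,1)$.

### 2.2 Limit theory

Let $\mathcal F_i$ be generated by $X_1,\dots,X_i$ and $\varepsilon_1,\dots,\varepsilon_{i-1}$. The following conditions are maintained throughout.

**Assumption**

(i) The sequence $\{(X_i,\varepsilon_i)\}$ is strictly stationary, and the law of $(\varepsilon_i,X_{i+1})$ given $\mathcal F_i$ depends only on $X_i$. Under that law, $\varepsilon_i$ has a fixed atomless distribution $F$ with mean zero and variance one, and $X_{i+1}$ has a density $p(X_i,\cdot)$ on an open interval $D$.

(ii) The function $p$ is bounded, and is bounded away from zero on $D\times D'$ for each compact $D'\subset D$. The density $f$ of $X_i$ is continuous on $D$.

(iii) The functions $m$ and $\sigma>0$ are continuous on $D$ and bounded in absolute value by a polynomial.

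(iv) For some $c>0$ and all large $n$, $n^{c-1}\le h\le n^{-c}$.

(v) Either $\widehat m=m$, or $\widehat m$ is the local linear estimator with bandwidth $\lambda h$ and kernel $W$. Here $\lambda>0$ is fixed, and $W\ge0$ is continuous on $\mathbb R$, vanishes outside $[-1,1]$ and has $W(0)>0$.

Conditions (i) and (ii) cover *iid* regressors that are independent of the errors and have a bounded, continuous, positive density on $D$. They also cover $X_i=Y_{i-1}$ when $m$, $\sigma$ and $1/\sigma$ are bounded and $F$ has a bounded, continuous, positive density.

Fix $x\in D$ and write $N=nhf(x)$. For a compact kernel define

$$I_K=\max_{\theta\ge0}\int_{-1}^1\left(1-e^{\theta K(u)u(1-u)}\right)du.\tag{3}$$

This constant is positive, since the integral has derivative $\int u^2K>0$ at $\theta=0$. We call $F$ *sub-Gaussian* if $Ee^{\eta\varepsilon^2}<\infty$ for some $\eta>0$.

**Theorem 1.** *Let $K$ be a compact kernel.*

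*(i) For every $F$, $\ \limsup N^{-1}\log p_n(x)\le-I_K$.*

*(ii) If $F$ is not sub-Gaussian, then $N^{-1}\log p_n(x)\to-I_K$.*

*(iii) If $F$ is sub-Gaussian and $\widehat m=m$, then $N^{-1}\log p_n(x)\to-I_{K,F}$, where*

$$I_{K,F}=\inf_{0<t<1}\ \sup_{\theta,\eta\ge0}\int_{-1}^1\left(1-Ee^{K(u)(t-u)(\theta u-\eta\varepsilon^2)}\right)du\ >\ I_K.\tag{4}$$

**Remarks.** By (2), a weight can be negative only if $|S_1|>S_2$, and $I_K$ is the exponent of this design event. Part (ii) says that supplying enough large residuals to the negative weights costs nothing further at this scale. Laplace errors and Student errors with three degrees of freedom thus have the same exponent. The serial dependence permitted by the Assumption has no effect on it.

The Gaussian kernel has the same form of limit distribution as a compact kernel, but its behavior here is quite different.

**Theorem 2.** *Let $K$ be the standard normal density. Suppose that $P(|\varepsilon|>s)=s^{-\alpha+o(1)}$ as $s\to\infty$, with $\alpha>2$, and that $f$ is differentiable at $x$. Put $\gamma=f'(x)/f(x)$.*

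*(i) If $nh^5\to0$, then $\log p_n(x)\sim-\left(2\sqrt\pi\,\alpha\, nhf(x)\right)^{1/2}$.*

*(ii) If $nh^5\to\kappa\in(0,\infty)$, then*

$$h^2\log p_n(x)\to-\inf_{t\ne0,\ x+t\in D}\left\{\frac{\alpha t^2}{4}+2\sqrt\pi\,\kappa f(x)\frac{(1-\gamma t)_+^2}{t^2}\right\}.\tag{5}$$

*(iii) If $nh^5\to\infty$, $\gamma\ne0$ and $x+1/\gamma\in D$, then $h^2\log p_n(x)\to-\alpha/(4\gamma^2)$.*

**Corollary.** *Under the conditions of Theorem 2, let $\gamma\ne0$ and $x+1/\gamma\in D$, and define*

$$h_*=\left(\frac{\alpha}{432\sqrt\pi\,f(x)\gamma^4}\right)^{1/5}n^{-1/5}.\tag{6}$$

*If $h/h_*\to v\in[0,\infty]$, then $-n^{-2/5}\log p_n(x)$ converges. The limit is strictly increasing in $v$ on $[0,1]$, strictly decreasing on $[1,\infty]$, and zero at both ends. At $h=h_*$,*

$$\log p_n(x)\sim-\frac{5\alpha}{108\,\gamma^2h_*^2}.$$

**Remarks.** The second term in (5) is the cost of unbalancing the design until an observation at $x+t$ receives negative weight. It vanishes beyond $x+1/\gamma$, where the slope of $f$ already makes the weights negative. The first term is the cost of an error at $x+t$ large enough to overcome the Gaussian damping. For fixed $n$, increasing $h$ raises the design cost and lowers the error cost. The balance occurs at the familiar order $n^{-1/5}$, although smoothing bias plays no part in it.

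The next result concerns the whole fitted curve. For $0\le c\le1$ let $\mu_j(c)=\int_{-c}^1u^jK(u)du$, and define

$$K_c(u)=\frac{K(u)\{\mu_2(c)-u\mu_1(c)\}}{\mu_0(c)\mu_2(c)-\mu_1(c)^2},\qquad k(s)=\sup_{0\le c\le1}\{-K_c(s-c)\}_+,\quad s\ge0 .$$

Thus $k(s)$ is the size of the most negative limiting weight given to an observation $s$ bandwidths from an endpoint.

**Theorem 3.** *Let $K$ be a compact kernel and $D=(a,b)$ be bounded. Let the regressors be iid and independent of the errors. Suppose that $f,m,\sigma$ extend continuously to $[a,b]$, with $f,\sigma>0$ there, and that $P(|\varepsilon|>s)$ is regularly varying with index $-\alpha<-2$. Put $N_a=nhf(a)$ and $N_b=nhf(b)$. Then*

$$P\left(\widetilde\sigma^2(y)<0\text{ for some }y\in[a,b]\right)\sim\left\{N_aP(\varepsilon^2>N_a)+N_bP(\varepsilon^2>N_b)\right\}\int_0^2k(s)^{\alpha/2}ds.\tag{7}$$

The integral is positive because $K_0(u)<0$ for $\mu_2(0)/\mu_1(0)<u<1$. The probability in (7) is $(nh)^{1-\alpha/2+o(1)}$.

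## 3 Other Kernels and Estimators

The tilted estimator averages the $\widehat r_i^{\,2}$ with weights proportional to $w_iK(u_i)$. The probability vector $(w_i)$ maximizes $\sum\log w_i$ subject to $\sum w_iu_iK(u_i)=0$. This estimator is never negative, but it is undefined (up to null events) unless the numbers $u_iK(u_i)$ take both signs. Let $q_n(x)$ be the probability of that failure. We ask whether some choice of kernel makes $p_n(x)$ as small as $q_n(x)$.

**Theorem 4.** *(i) For every compact kernel, $N^{-1}\log q_n(x)\to-1$. For the Gaussian kernel, $q_n(x)=O(e^{-cn})$ for some $c>0$.*

*(ii) Over all compact kernels,*

$$\sup_KI_K=I^*:=2-\int_0^1\frac{dv}{v^v(1-v)^{1-v}}.\tag{8}$$

*The supremum is approached, as $M\to\infty$, by kernels proportional to $\min\{M,u^{-1}\operatorname{artanh}u\}$.*

*(iii) Among compact kernels that are nonincreasing on $[0,1]$, the uniform kernel uniquely maximizes $I_K$.*

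Numerically $I^*\approx0.324$. For compact kernels and errors that are not sub-Gaussian, local linear fitting therefore needs a window more than three times as wide as that of the tilted estimator to reach the same failure exponent.

## 4 Numerical Illustrations

Numerical integration of (3) gives $I_K\approx0.317$ for the uniform kernel and $I_K\approx0.22$ for the Epanechnikov kernel. The uniform kernel is thus within about two percent of the bound (8).

The heavy-tailed experiment of Phillips and Xu (2007) uses the Epanechnikov kernel, a uniform design on $(-2,2)$ and standardized $t_5$ errors. For that model and bandwidths satisfying the Assumption, the exponent at an interior point is about $0.056\,nh$. The probability of a negative value somewhere on $[-2,2]$ is of exact order $(nh)^{-3/2}$. Both formulas favor larger bandwidths.

With the same errors, a Gaussian kernel and a standard normal design, (6) gives $h_*\approx0.49\,n^{-1/5}$ at $x=1$. A bandwidth such as $n^{-1/5}$ is already in the range where further smoothing lowers the exponent. These figures are asymptotic constants, and their accuracy in small samples has not been assessed.

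## 5 Summary

Under the conditions of Theorems 1–3, with regularly varying errors and $h$ proportional to $n^{-1/5}$, negative local linear variance estimates occur on three scales. The interior exponent is of order $n^{4/5}$ for a compact kernel and $n^{2/5}$ for the Gaussian kernel, while the endpoints contribute a polynomial probability. The leading constants yield a sharp bound over compact kernels and a safest bandwidth for the Gaussian kernel. For sub-Gaussian errors we have found the exact exponent only for a compact kernel and a known mean. With an estimated mean, only the bound of Theorem 1(i) is proved for such errors.

## 6 Appendix

The letters $C,c$ denote positive constants that may change from line to line. By Assumption (i), the errors are *iid*, and so are the errors attached to successive visits of $X_i$ to a given interval.

**Lemma 1.** *Fix $1<q\le\infty$ and $M<\infty$. Let $g(y,e)\ge-1$ be measurable, with $G(y)=\|g(y,\cdot)\|_{L^q(F)}\le M$. If $\delta=\int_DG(y)dy$ is small enough, then*

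$$\log E\prod_{i=1}^k\{1+g(X_i,\varepsilon_i)\}=k\iint g(y,e)f(y)\,dF(e)\,dy+O(\delta+k\delta^{2-1/q}).$$

*This holds uniformly in $g$, in $k$, and in initial densities of $X_1$ bounded by $\bar p=\sup p$.*

**Proof.** Let $\bar g(y)=\int g(y,e)dF(e)$, and let $\pi_j$ be the law of $X_j$ under the probability proportional to $\prod_{i<j}\{1+g(X_i,\varepsilon_i)\}\,dP$. The expectation in the lemma equals $\prod_{j\le k}\{1+\pi_j(\bar g)\}$. Let $\mathsf P$ be the transition operator of $X_i$, and put $\mathsf V\varphi(y)=E[g(X_1,\varepsilon_1)\varphi(X_2)\mid X_1=y]$. Then

$$\{1+\pi_j(\bar g)\}\,\pi_{j+1}(\varphi)=\pi_j(\mathsf P\varphi)+\pi_j(\mathsf V\varphi).\tag{9}$$

If $|\varphi|\le G$, then $|\mathsf P\varphi|\le\bar p\delta$, and Hölder's inequality gives $|\mathsf V\varphi|\le C\delta^{1-1/q}G$. Induction in (9) yields $\pi_j(G)\le2\bar p\delta$ for small $\delta$.

If $|\varphi|\le1$, then $|\mathsf V\varphi|\le G$, so $\|\pi_{j+1}-\pi_j\mathsf P\|_{TV}\le C\delta$. By Assumption (ii), $\mathsf P$ contracts total variation by a factor $r<1$. Hence $\|\pi_j-\pi\|_{TV}\le C(\delta+r^j)$, where $\pi$ is the stationary law. Taking $\varphi=\bar g$ in (9) gives

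$$\pi_{j+1}(\bar g)-\pi(\bar g)=(\pi_j-\pi)(\mathsf P\bar g)+O(\delta^{2-1/q})=O(\delta r^j+\delta^{2-1/q}).$$

Since $\log\{1+\pi_j(\bar g)\}=\pi_j(\bar g)+O(\delta^2)$, summation completes the proof. ∎

In particular, for fixed $\omega>0$ and bounded $\rho\ge0$ on $[-\omega,\omega]\times\mathbb R$,

$$N^{-1}\log E\prod_{|u_i|\le\omega}\rho(u_i,\varepsilon_i)\to\iint(\rho-1)\,dF\,du.\tag{10}$$

Define

$$\nu_n=N^{-1}\sum_{|u_i|\le\omega}\delta_{(u_i,\varepsilon_i)},\qquad\mathcal H(\rho)=\int_{-\omega}^{\omega}\!\int(\rho\log\rho-\rho+1)\,dF\,du.$$

**Lemma 2.** *Let $\rho$ be bounded above and away from zero on $\Omega=[-\omega,\omega]\times\{e^2\le L\}$, and zero elsewhere. Let $O$ be a weak neighborhood of $\nu=\rho\,dF\,du$ among finite measures carried by $\Omega$. Then $\liminf N^{-1}\log P(\nu_n\in O)\ge-\mathcal H(\rho)$.*

**Proof.** Let $\widetilde P$ have density proportional to the product in (10). Under $\widetilde P$, the measure $\nu_n$ is carried by $\Omega$. For bounded $\psi$ and real $s$, (10) gives

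$$N^{-1}\log\widetilde Ee^{sN\nu_n(\psi)}\to\nu(e^{s\psi}-1).$$

Chernoff's inequality then shows that $\nu_n(\psi)\to\nu(\psi)$ in $\widetilde P$-probability. Apply this to $\log\rho$ and to finitely many test functions defining a neighborhood inside $O$. On an event of $\widetilde P$-probability tending to one, we obtain both $\nu_n\in O$ and $N^{-1}\log(d\widetilde P/dP)=\mathcal H(\rho)+o(1)$. The result follows. ∎

**Proof of Theorem 1.** (i). Since $|R_1|\le R_0$, negativity implies $|S_1|>S_2$. For $\theta\ge0$,

$$P(S_1>S_2)\le E\prod_ie^{\theta K(u_i)u_i(1-u_i)}.$$

Apply (10) and optimize over $\theta$. Reflection handles $-S_1>S_2$.

(ii). Take $\omega=1+\lambda$, and let $\theta_K>0$ be the maximizer in (3). For $\theta>\theta_K$ put

$$\rho_0(u)=e^{\theta K(u)u(1-u)},\qquad s_j=\int K(u)u^j\rho_0(u)\,du.$$

Strict concavity in (3) gives $s_1>s_2$. The first-order condition at $\theta_K$ gives $\mathcal H(\rho_0)\to I_K$ as $\theta\downarrow\theta_K$. Let $U=(s_2/s_1,1)$, and choose $M$ so large that

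$$s_0s_2-s_1^2+M\int_UK(u)(s_2-us_1)\,du<0.\tag{11}$$

Put $B_L=\{e:L-1<e^2\le L\}$. Because $F$ is not sub-Gaussian, $\log F(B_L)=o(L)$ along a sequence of integers $L\to\infty$. Along that sequence define

$$\rho_L(u,e)=\rho_0(u)1\{e^2\le L\}+\frac{M}{LF(B_L)}1_U(u)1_{B_L}(e).$$

Uniformly in $u$,

$$\int\rho_L\,dF\to\rho_0,\qquad\int e\rho_L\,dF\to0,\qquad\int e^2\rho_L\,dF\to\rho_0+M1_U.\tag{12}$$

Under $\nu=\rho_L\,dF\,du$, the set $U\times B_L$ has mass $O(1/L)$, and $|\log\rho_L|=o(L)$ on it. Hence $\mathcal H(\rho_L)\to\mathcal H(\rho_0)$.

Let $m_\nu(u)$ be the local linear regression of $e$ on $u$ under $\nu$, with kernel $W$ and bandwidth $\lambda$. Set $m_\nu=0$ if the mean is known. By (12), $m_\nu\to0$ uniformly on $[-1,1]$. With $\tilde e=e-m_\nu(u)$, the quantity

$$\Gamma(\nu)=\nu(Ku^2)\,\nu(K\tilde e^2)-\nu(Ku)\,\nu(Ku\tilde e^2)$$

therefore tends to the left side of (11).

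Fix a large $L$, so that $\Gamma(\nu)<0$. Consider any sequence of samples for which $\nu_n$ is carried by $\Omega$ and converges weakly to $\nu$. Then $Y_i=m(x)+\sigma(x)\varepsilon_i+o(1)$ uniformly over $|u_i|\le\omega$. The first-stage kernel moments converge uniformly on $[-1,1]$, and the limiting Gram matrices are nonsingular. It follows that

$$\frac{S_2R_0-S_1R_1}{N^2\sigma^2(x)}\to\Gamma(\nu).$$

Thus some neighborhood $O$ of $\nu$ has the property that $\nu_n\in O$ implies negativity for all large $n$. Apply Lemma 2, let $L\to\infty$, and then let $\theta\downarrow\theta_K$.

(iii). Denote the integral in (4) by $\Psi_t(\theta,\eta)$, and put $J(t)=\sup_{\theta,\eta\ge0}\Psi_t\le2$. Letting $\theta\to\infty$ at $t=0$ and $\eta\to\infty$ at $t=1$ shows that $J(0)=J(1)=2$. Hence $I_{K,F}=\inf_{[0,1]}J$. Negativity with $S_1>0$ is equivalent to the existence of $t\in(0,1)$ such that

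$$tS_1>S_2\quad\text{and}\quad R_1>tR_0.\tag{13}$$

*Upper bound.* Fix $\delta>0$ and $t\in[0,1]$, and choose $(\theta,\eta)$ with $\Psi_t(\theta,\eta)>I_{K,F}-\delta$. By concavity, we may shrink this pair slightly so that also

$$\eta\max_uK(u)(u-t)<\sup\{s:Ee^{s\varepsilon^2}<\infty\}.$$

If (13) holds at some point within $\zeta$ of $t$, then

$$\theta\{(t+\zeta)S_1-S_2\}+\eta\{R_1-(t-\zeta)R_0\}/\sigma^2(x)\ge0.$$

For small $\zeta$, Lemma 1 applies to the exponential of this sum with some $q>1$. Markov's inequality and dominated convergence bound the probability by $\exp\{-N(I_{K,F}-2\delta)\}$ for small $\zeta$ and large $n$. A finite cover of $[0,1]$, together with reflection for $S_1<0$, gives the upper bound.

*Lower bound.* Fix $t\in(0,1)$, take $\omega=1$ and $L$ large, and put

$$\phi_1=K(u)u(t-u),\qquad\phi_2=K(u)(u-t)e^2.$$

A nonzero combination $\theta\phi_1+\eta\phi_2$ changes sign at $u=t$ for $F$-almost every $e$. It is therefore positive on a subset of $\Omega$ of positive measure.

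This has two consequences. First, the convex cone of vectors $\iint(\phi_1,\phi_2)\rho_1\,dF\,du$, with $\rho_1\ge0$ bounded and carried by $\Omega$, lies in no half-plane and so is all of $\mathbb R^2$. Second, the concave function $\Psi_{t,L}$, obtained by inserting $1\{\varepsilon^2\le L\}$ in the expectation in (4), has compact upper level sets.

Let $(\theta,\eta)$ maximize $\Psi_{t,L}$ on the nonnegative quadrant, and set $\rho=e^{\theta\phi_1+\eta\phi_2}1_\Omega$. The Kuhn-Tucker conditions give

$$\iint\phi_j\rho\,dF\,du\ge0\quad(j=1,2),\qquad\mathcal H(\rho)=\max\Psi_{t,L}.$$

Adding an arbitrarily small multiple of a suitable $\rho_1$ makes both inequalities strict. Lemma 2 and (13) now yield $\liminf N^{-1}\log p_n(x)\ge-\max\Psi_{t,L}$. By monotone convergence and compactness of the nested level sets, $\max\Psi_{t,L}\downarrow J(t)$ as $L\to\infty$.

*Strict inequality.* As $t\uparrow1$, we have $\Psi_t(\theta_K,1)\to\Psi_1(\theta_K,1)>I_K$. Also

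$$\Psi_t(\theta_K,0)=2\int_0^1\left\{1-e^{-\theta_KK(u)u^2}\cosh\big(\theta_KK(u)ut\big)\right\}du$$

decreases strictly to $I_K$ as $t\uparrow1$. The first fact bounds $J$ away from $I_K$ near $t=1$, and the second does so elsewhere. ∎

**Proof of Theorem 2.** Put $(T,d)=((nh)^{1/4},0)$ in case (i), and $(T,d)=(1/h,1)$ otherwise. Then $hT\to d$, $\log n=o(T)$ and $T^2=o(N)$. Define

$$A=\lim\frac{2\sqrt\pi N}{T^4}\in(0,\infty],\qquad I(t)=A\,\frac{(1-d\gamma t)_+^2}{t^2},$$

with $\infty\cdot0=0$. All three assertions follow from

$$T^{-2}\log p_n(x)\to-\inf\{\alpha t^2/4+I(t):t\ne0,\ x+dt\in D\}.\tag{14}$$

We treat $S_1>0$ and $t>0$. The other sign follows by reflection. With $\tau=S_2/(TS_1)$, the estimate has the sign of

$$\sum_iK(u_i)(T\tau-u_i)\widehat r_i^{\,2}.\tag{15}$$

*Step 1: the design.* Let $Q(t)=S_1-S_2/(Tt)$, so that $\{Q(t)>0\}=\{S_1>0,\tau<t\}$. Apply Lemma 1 with $q=\infty$ to

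$$g=\exp\left\{\frac\theta TK(u)u\left(1-\frac u{Tt}\right)\right\}-1,\qquad u=\frac{y-x}h,$$

for which $\delta=O(h/T)$. We have $\int K(u)uf(x+hu)du=hf'(x)+o(h)$ and $\int u^2K^2=1/(4\sqrt\pi)$. Therefore, for every real $\theta$,

$$\log Ee^{\theta Q(t)/T}=\frac N{T^2}\left\{\theta\left(d\gamma-\frac1t\right)+\frac{\theta^2}{8\sqrt\pi}+o(1)\right\}.\tag{16}$$

By the Gärtner-Ellis theorem (Dembo and Zeitouni, 1998, Theorem 2.3.6), a finite, differentiable limit of scaled cumulant functions gives a large deviation principle whose rate is its Legendre transform. Thus $TQ(t)/N$ satisfies one with speed $N/T^2$ and rate $z\mapsto2\sqrt\pi(z+1/t-d\gamma)^2$. In particular $\limsup T^{-2}\log P(Q(t)>0)\le-I(t)$.

Now insert $1\{|\varepsilon_j|>B\}$ in the expectation in (16). Bound the factors with indices $j$ and $j+1$ by a constant. Condition first on $\mathcal F_{j+1}$ and then on $\mathcal F_j$, and apply Lemma 1 to the later and earlier products. Uniformly in $j$, the expectation is at most $CP(|\varepsilon|>B)$ times the exponential of the right side of (16). Markov's inequality and a union bound give, for $\zeta>0$,

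$$\limsup T^{-2}\log P\left(Q(t)>0,\ \max_j|\varepsilon_j|>e^{\zeta T^2}\right)\le-I(t)-\alpha\zeta.\tag{17}$$

When $I(t)=0$, the union bound alone suffices.

*Step 2: the residuals.* Comparing the first-stage fit at $X_i$ with the zero function shows that

$$W(0)\widehat r_i^{\,2}\le\sum_jW\big((u_j-u_i)/\lambda\big)Y_j^2.\tag{18}$$

Hence, whether or not the mean is estimated,

$$\widehat r_i^{\,2}\le Cn(1+|u_i|)^C\max_{|u_j-u_i|\le\lambda}(1+\varepsilon_j^2).\tag{19}$$

We also need a lower bound. For small fixed $\delta>0$, let $\mathcal G$ be the event that $|\widehat r_i|\ge1$ for some $i$ with $|u_i|\le\delta T$. We claim that

$$T^{-2}\log P(\mathcal G^c)\to-\infty.\tag{20}$$

Cover $|u|\le\delta T+\lambda$ by cells of small fixed length. Given $\zeta>0$, choose $L$ large. By binomial comparison, outside an event of probability $O(e^{-cN})$, every cell has between $c_1N$ and $c_2N$ observations, of which at most $\zeta N$ have $|Y_j|>L$. Here $c_1,c_2$ do not depend on $\zeta$. Put

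$$M_l=\max\{|Y_j|:|u_j|\le1+l\lambda\}.$$

Since $F$ has unbounded support, $M_0$ exceeds any prescribed constant outside another event of probability $O(e^{-cN})$. This proves (20) for a known mean.

For an estimated mean, the cell counts bound the eigenvalues of the normalized local Gram matrices away from zero. The first-stage weights are therefore $O(1/N)$. On $\mathcal G^c$ it follows that

$$M_l\le1+C_1L+C_1\zeta M_{l+1}\qquad\text{whenever }1+l\lambda\le\delta T,$$

with $C_1$ independent of $\zeta$. We may assume that $M_0\ge2(1+C_1L)$. Then $M_{l+1}\ge\Lambda M_l$, where $\Lambda=1/(2C_1\zeta)$ exceeds one for small $\zeta$. Consequently at least $l_n=\lfloor\delta T/(3\lambda)\rfloor$ distinct errors exceed $c\Lambda^{l_n}$ in absolute value. By Chebyshev's inequality and independence, this has probability at most

$$(Cn\Lambda^{-2l_n})^{l_n}=\exp\{-(2+o(1))\,l_n^2\log\Lambda\}.$$

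Letting $\zeta\downarrow0$ proves (20).

*Step 3: the upper bound.* Fix $t\ge2\delta$. On $\mathcal G\cap\{\tau\ge t\}$, the positive terms of (15) sum to at least $K(\delta T)$ for large $n$. By (19), the negative terms have total size at most

$$\exp\{-T^2t^2/2+O(\log n)\}\max_j(1+\varepsilon_j^2).$$

Negativity therefore requires

$$\max_j|\varepsilon_j|>\exp\{T^2(t^2-2\delta^2)/4\}.\tag{21}$$

It also requires some $u_i>Tt$, which implies $x+dt\in D$.

Fix a large $t_0$ and cover $[2\delta,t_0]$ by intervals $[t,t+\delta)$. By (17), (20) and (21), negativity with $\tau$ in such an interval has exponent at least

$$\alpha(t^2-2\delta^2)/4+I(t+\delta)$$

at speed $T^2$. The cases $\tau<2\delta$ and $\tau\ge t_0$ have exponents at least $I(2\delta)$ and $\alpha(t_0^2-2\delta^2)/4$ respectively.

Let $\delta\downarrow0$ and then $t_0\to\infty$. Since $I$ is lower semicontinuous and tends to infinity at zero, we obtain the upper bound in (14), with $D$ replaced by its closure. This replacement leaves the infimum unchanged, by continuity when $A<\infty$ and because $x+1/\gamma\in D$ when $A=\infty$.

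*Step 4: the lower bound.* Fix $0<t'<t$ with $x+dt\in D$, and fix $\zeta>0$. If $A=\infty$, reflect so that $\gamma>0$ and take $t'>1/\gamma$. Let $Q'$ be $Q(t')$ computed from the first $n-3$ observations. Step 1 applies to $Q'$ and gives

$$P\left(Q'>1,\ \max_{j\le n-4}|\varepsilon_j|\le e^{\zeta T^2}\right)\ge\exp\{-T^2(I(t')+o(1))\}.\tag{22}$$

Indeed, (17) makes the restriction on the errors negligible, and if $A=\infty$ the probability in (22) tends to one. The event in (22) belongs to $\mathcal F_{n-3}$.

Require next that $u_{n-2},u_n,u_{n-1}$ fall, in that order, in three adjacent intervals of small fixed length beginning at $Tt$. This has conditional probability at least $ch^3$. Requiring also that $|\varepsilon_j|\le e^{\zeta T^2}$ for $n-3\le j\le n-1$ removes only $o(h^3)$. Finally, require the event

$$|\varepsilon_n|>\exp\{T^2(t^2/4+2\zeta)\},$$

which is independent of $\mathcal F_n$.

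The three new observations change $Q'$ by $o(1)$, so $S_1>0$ and $\tau<t'$. No residual with positive weight in (15) involves $Y_n$. By (19), the positive terms total at most $n^Ce^{2\zeta T^2}$.

When the mean is estimated, the coefficient of $Y_n$ in $\widehat r_n$ is $z/(W(0)+z)$, where

$$z=\min_\beta\sum_{j<n}W\big((u_j-u_n)/\lambda\big)\{1+\beta(u_j-u_n)\}^2.$$

There is a close neighbor on each side of $u_n$, so $z\ge c$. Applying (18) with $Y_n$ replaced by zero bounds the rest of $\widehat r_n$ by $n^Ce^{\zeta T^2}$. Thus $|\widehat r_n|\ge c|\varepsilon_n|$, as is also true for a known mean. The $n$th term of (15) is then at most $-\exp\{4\zeta T^2-O(T)\}$, and the estimate is negative. Hence

$$\liminf T^{-2}\log p_n(x)\ge-I(t')-\alpha t^2/4-2\alpha\zeta.$$

Let $\zeta\downarrow0$ and $t'\uparrow t$, and optimize over $t$. This proves (14). ∎

**Proof of the Corollary.** In (5) it suffices to consider $s=\gamma t\in(0,1]$. With $\beta=8\sqrt\pi\kappa f(x)\gamma^4/\alpha$, the infimum is

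$$\frac\alpha{4\gamma^2}\min_{0<s\le1}\{s^2+\beta(1/s-1)^2\}.$$

The minimizer solves $\beta=s^4/(1-s)$ and increases from $0$ to $1$ with $\beta$. The minimum of the expression in braces is $s^2(2-s)$. The limit of $-n^{-2/5}\log p_n(x)$ is therefore a fixed positive multiple of

$$\beta^{-2/5}s^2(2-s)=\{s(1-s)\}^{2/5}(2-s).$$

The derivative of this function has the sign of $(3s-1)(3s-4)$. Its unique maximum is at $s=1/3$, where $\beta=1/54$. This gives (6) and the stated value at $h_*$. The cases $v=0$ and $v=\infty$ follow from Theorem 2(i) and (iii). ∎

**Proof of Theorem 3.** Fix a small $\delta>0$. Partition $[a,b]$ into cells of length between $\ell h$ and $2\ell h$, where $\ell=\ell(\delta)$ is small. Outside an event of probability $O(h^{-1}e^{-cnh})$, every cell count is within relative error $\ell$ of its mean. The normalized design moments of both smoothing stages are then uniformly within $O(\delta)$ of their limits. In particular $|S_1|<S_2$ throughout $[a+h,b-h]$, so the estimate is nonnegative there.

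The estimate on $[a,a+h]$ depends only on the boundedly many cells meeting $[a,a+(2+\lambda)h]$. Write $N=N_a$ and $v_n=NP(\varepsilon^2>N)=N^{1-\alpha/2+o(1)}$. Call an observation in these cells *large* if $\varepsilon_i^2>\zeta N$, and make the corresponding definition at $b$. The probability of two or more large observations, counting both ends, is $O(v_n^2)=o(v_n)$.

Fix $1<r<\min(2,\alpha/2)$ and condition on the design. Within a cell, the variables $\varepsilon_i^21\{\varepsilon_i^2\le\zeta N\}$ have total variance $V=O(N^{3-r})$. For any fixed $c>0$, Bennett's inequality bounds the probability that their sum deviates from its mean by $cN$ by

$$2\left(\frac{eV}{c\zeta N^2}\right)^{c/\zeta}=O\big(N^{-(r-1)c/\zeta}\big).$$

The same bound holds for $\varepsilon_i1\{\varepsilon_i^2\le\zeta N\}$. It is $o(v_n)$ when $\zeta$ is small enough, and we also take $\zeta<1/\sup k$. We may thus assume that, in each of these cells, the observations that are not large have average error within $\delta$ of zero and average squared error within $\delta$ of one.

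If there is a large observation $j$ near $a$, put $\xi=\varepsilon_j^2/N$ and $s=(X_j-a)/h$. Otherwise put $\xi=s=0$. The weights of both stages are $O(1/N)$, and

$$\widehat m-m=O(\delta)+O\big(\sqrt{\xi/N}\big)$$

uniformly on $[a,a+2h]$. Substitution in (2) gives, for large $n$ and uniformly in $0\le c\le1$,

$$\frac{\widetilde\sigma^2(a+ch)}{\sigma^2(a)}=1+K_c(s-c)\,\xi+O(\delta)(1+\xi),$$

with a constant independent of $\delta$. Negativity somewhere on $[a,a+h]$ is therefore implied by $\xi\{k(s)-C\delta\}>1+C\delta$, and it implies $\xi\{k(s)+C\delta\}>1-C\delta$.

Sum the probabilities of these events over $j$. By regular variation and dominated convergence, the two sums divided by $v_n$ have lower and upper limits that tend to $\int_0^2k(s)^{\alpha/2}ds$ as $\delta\downarrow0$. The endpoint $b$ is treated in the same way. All overlaps have probability $O(v_n^2)$, which proves (7). ∎

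**Proof of Theorem 4.** (i). For a compact kernel, failure means that one half of the window is empty. Apply (10) with $\rho=0$ on that half and $\rho=1$ on the other. For the Gaussian kernel, all regressors must lie on one side of $x$. By Assumption (ii), each step has conditional probability bounded away from zero of falling on the other side.

(ii). Put $\Phi(u,z)=e^{zu(1-u)}+e^{-zu(1+u)}$. By symmetry,

$$I_K=2-\min_{\theta\ge0}\int_0^1\Phi(u,\theta K(u))\,du.$$

For $0<u<1$, the function $\Phi(u,\cdot)$ is strictly convex and is minimized at $z^*(u)=u^{-1}\operatorname{artanh}u$. Its minimum is $v^{-v}(1-v)^{-(1-v)}$, where $v=(1+u)/2$. Integration gives $I_K\le I^*$. Since $\Phi(u,\min\{M,z^*(u)\})\le2$, dominated convergence shows that the stated kernels approach the bound.

(iii). Let $z_0>0$ minimize $\int_0^1\Phi(u,z)du$ over constants $z$, and put $\chi(u)=\partial_z\Phi(u,z_0)$. Then $\int_0^1\chi=0$, and $\chi(u)$ has the sign of $z_0-z^*(u)$. Since $z^*$ is strictly increasing, $\chi$ changes sign once, from positive to negative, at some $u_0\in(0,1)$. For any bounded nonincreasing function $z(u)$, convexity gives

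$$\int_0^1\{\Phi(u,z(u))-\Phi(u,z_0)\}\,du\ \ge\ \int_0^1\chi(u)\{z(u)-z(u_0)\}\,du\ \ge\ 0.$$

By strict convexity, the left side vanishes only if $z(u)=z_0$ almost everywhere. Taking $z(u)=\theta_KK(u)$ completes the proof. ∎
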